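# A Converse for Finite-Precision Eigenvalue Detection of Long Noisy Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise on the eigenvalues of the nonlinear Fourier transform depends strongly on the pulse, which suggests designing pulses with robust eigenvalues. We prove a limit on every such design. A pulse of duration $T$ and average power $P$ is observed in white Gaussian noise of fixed spectral density. The receiver obtains the eigenvalues in a fixed bounded region and samples of the continuous spectrum in a fixed band, all with $B$ bits of precision, but no discrete spectral amplitudes. For large $T$ and $\log_2T\le B\le T^{1/27}$, the mutual information is at most $C(1+P)T^{20/21}B^{9/7}$ for every input distribution. Hence, if $B=o(T^{1/27})$, the error probability tends to one at every positive rate. The main tool is a non-perturbative bound on how concentrated the joint distribution of the eigenvalues can be.

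## I. Introduction

The nonlinear Fourier transform (NFT) describes a pulse by a continuous spectrum, eigenvalues $\lambda_k$ and spectral amplitudes $b_k$ [1]. The eigenvalues are unchanged by ideal fiber propagation, so they are natural carriers of data [2]. Signal sets that modulate only the eigenvalues were constructed in [3].

García-Gómez and Aref [4] derived the first-order joint statistics of $\lambda_k$ and $b_k$ in additive white Gaussian noise (AWGN). They found that some pulses are much more robust than others, and proposed their formulas as a design tool. Kazakopoulos and Moustakas [5] used first-order statistics to estimate a positive rate for the eigenvalues of a long random pulse. They also suggested signaling by the number of eigenvalues in each bin of the complex plane. In [6] they noted that the ordering of the solitons is uncertain, and argued that this is negligible at low noise when the full spectrum is detected. Simulations in [7] show that a system based on the continuous spectrum degrades with the burst length. To our knowledge, the existing converse bounds for eigenvalue detection are those that hold for any receiver, such as [8]. They grow linearly in $T$.

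This paper makes two contributions. First, we show that at a fixed noise level, a finite-precision receiver that works in a bounded spectral region and discards the $b_k$ has rate tending to zero as $T\to\infty$ (Theorem 1). No choice of pulses, code or decoder avoids this. In particular, the bound applies to bin counting.

Second, we bound the joint concentration of the eigenvalues of a noisy pulse (Theorem 2), with no small-noise assumption. A joint statement is necessary. A long pulse can have of the order of $T$ eigenvalues in a bounded region, and strongly correlated errors could preserve their fine pattern even if each error were large.

The proof uses several known ideas. The squared-eigenfunction formulas and the conjugacy of $\lambda_k$ and $\log b_k$ are classical [9], [10]. Our transfer-matrix estimates use the methods of Furstenberg [11] and Nash [12], and hypocoercivity [13]. Splitting an eigenfunction at its peak follows [14], and our cutting identity is a form of the avalanche principle [15]. Counting coarse histograms is the mechanism behind converses for noisy permutation channels [16], [17]. There the noise acts independently on each point, which fails for eigenvalues.

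Sec. II gives the model and the main theorem. Sec. III estimates transfer matrices in noise. Sec. IV bounds the concentration of the eigenvalues, and Sec. V proves the converse. Sec. VI concludes.

*Notation:* We write $\lambda=\xi+j\eta$ and $\sigma_3=\mathrm{diag}(1,-1)$. The unit vectors of $\mathbb C^2$ along the axes are $\mathbf e_1,\mathbf e_2$, and $\tilde{\mathbf v}=(-v_2^*,v_1^*)^{\mathrm T}$. Information is in nats. The positive constants $c,C$ may change from line to line and depend only on $N_0$ and $W$, defined below.

## II. System Model

### A. Nonlinear Spectrum of the Noisy Pulse

The received signal is $\hat q=q+n$ on $[0,T]$, and zero elsewhere. Here $q\in L^2$, and $n$ is independent circularly symmetric white Gaussian noise with $\mathbb E[n(t)n^*(s)]=N_0\delta(t-s)$. The Zakharov–Shabat system is

$$\mathbf v'=\begin{pmatrix}-j\lambda&\hat q\\-\hat q^*&j\lambda\end{pmatrix}\mathbf v.\tag{1}$$

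We read it in the Stratonovich sense, which is the limit of fine sampling. Let $\Phi(t,s;\lambda)\in SL_2(\mathbb C)$ be its transfer matrix. At $\lambda=0$ this is a unitary matrix $U(t,s)$. The substitution $\mathbf v=U\mathbf u$ gives the ordinary differential equation

$$\mathbf u'=-j\lambda U^{\mathrm H}\sigma_3U\mathbf u.\tag{2}$$

Thus $\Phi$ is entire in $\lambda$ and continuous in the path $U$.

The *direction* of $\mathbf v$ is its Stokes vector $\mathbf s$ on the unit sphere, with $s_3=\mathbf v^{\mathrm H}\sigma_3\mathbf v/|\mathbf v|^2$. For any signal,

$$(\log|\mathbf v|)'=\eta s_3.\tag{3}$$

By (3) and Duhamel's formula, adding $f$ to the signal changes $\Phi$ by at most $e^{|\eta||t-s|}\|f\|_1$.

The spectral coefficients are $a(\lambda)=e^{j\lambda T}\Phi_{11}(T,0;\lambda)$ and $b(\lambda)=e^{-j\lambda T}\Phi_{21}(T,0;\lambda)$. The eigenvalues are the zeros $\lambda_k$ of $a$ with $\eta>0$, and $b_k=b(\lambda_k)$.

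### B. The Receiver and the Main Result

Fix a positive integer $W$ and let $\mathcal D=\{-W\le\xi<W,\ 0<\eta\le W\}$. For an integer $B$, put $\epsilon=2^{-B}$ and divide $\mathcal D$ into *fine cells*, squares of side $\epsilon$. The receiver observes:

- $\mathbf Y$, the number of eigenvalues in each fine cell. This is equivalent to the list of all eigenvalues in $\mathcal D$, each rounded to $B$ binary places.
- $\mathbf Y_{\mathrm c}$, the values $a(\xi)$ and $b(\xi)$ at up to $2^B$ fixed frequencies in $[-W,W]$, each with an independent circular Gaussian error of variance $\epsilon^2$.

**Theorem 1.** *There are $C$ and $T_0$, depending only on $N_0$ and $W$, with the following property. If $T\ge T_0$ and $\log_2T\le B\le T^{1/27}$, then every random pulse with $\mathbb E\|q\|_2^2\le PT$ satisfies*

$$I(q;\mathbf Y,\mathbf Y_{\mathrm c})\le C(1+P)\,T^{20/21}B^{9/7}.$$

Coarser precision is covered by data processing. Fano's inequality gives the following lower bound.

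**Corollary.** *Under the same assumptions, any code with $e^{RT}$ equiprobable messages has error probability at least*

$$1-C(1+P)B^{9/7}T^{-1/21}/R.$$

*Remark.* The pulse $q$ may be the output of any earlier channel. Some limit on the precision of $\mathbf Y_{\mathrm c}$ is necessary to exclude the $b_k$: the functions $a$ and $b$ are entire, so their exact values on an interval determine every $b_k$.

## III. Transfer Matrices in Noise

In this section and the next, $q$ is deterministic. Densities on the sphere refer to the uniform probability measure.

**Lemma 1.** *Let $|\lambda|\le2W+2$ and $|\mathbf e|=1$. Let $\Phi$ be the transfer matrix over a subinterval of $[0,T]$ of length $L$, on which $q$ has energy $\mathcal E$. Then:*

*(a) if $L\ge1$, the direction of $\Phi\mathbf e$ has density at most $C$;*

*(b) $\mathbb E|\Phi\mathbf e|^{-4}\le C$;*

*(c) $\mathbb E|\Phi\mathbf e|^{2}\le Ce^{C\eta^2L}$;*

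*(d) $\mathbb E|\Phi\mathbf e|^{-2}\le C\exp\big(-c\eta^2L^2/(L+\mathcal E)\big)$.*

*The same holds for $\Phi^{-1}$.*

*Proof.* Time reversal preserves the form of (1), so it suffices to treat $\Phi$. By approximation we may take $q$ smooth. For $f$ on the sphere, put $\mathcal P_\kappa f(\mathbf e)=\mathbb E[|\Phi\mathbf e|^{-\kappa}f(\text{direction of }\Phi\mathbf e)]$. In reversed time $\tau$, this evolution has generator

$$\mathcal L_\kappa=N_0(R_1^2+R_2^2)+R(\tau)+\eta\,(2\nabla s_3\cdot\nabla-\kappa s_3).$$

Here $R_1,R_2$ generate rotations about the first two axes, and $R(\tau)$ is a rotation field of speed at most $2(|q|+|\xi|)$. On the spherical harmonic $Y_l^m$, the operator $-(R_1^2+R_2^2)$ has eigenvalue $l(l+1)-m^2\ge l$.

(a) Put $\mathcal Q(f)=\|R_1f\|_2^2+\|R_2f\|_2^2$. There are $i^2$ harmonics of degree below $i$, so

$$\|f\|_2^2\le i^2\|f\|_1^2+\mathcal Q(f)/i\qquad(i\ge1).$$

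Hence $\mathcal Q(f)\ge c\|f\|_2^3/\|f\|_1$ whenever $\|f\|_2\ge2\|f\|_1$.

Rotation fields are divergence-free. Therefore, for both $\mathcal L_0$ and its adjoint, $\|f\|_1$ grows at most like $e^{C\tau}$, and $\partial_\tau\|f\|_2^2\le-2N_0\mathcal Q(f)+C\|f\|_2^2$. Both evolutions thus map $L^1$ to $L^2$ in time $1/2$ with norm at most $C$. By duality, $\mathcal P_0$ maps $L^1$ to $L^\infty$ in time $1$ with norm at most $C$. Apply this to the last unit of time.

(b) The action of any $\Gamma\in SL_2(\mathbb C)$ on directions has Jacobian $|\Gamma\mathbf e|^{-4}$, which integrates to one. Use (3) and (a) on the first unit of time, and this identity on the rest. For $L<1$, (3) suffices.

(c) Let $m_0=\mathbb E|\mathbf v|^2$ and $\mathbf m=\mathbb E[|\mathbf v|^2\mathbf s]$. Then $m_0'=2\eta m_3$. Apart from a rotation term,

$$\mathbf m'=-N_0\,\mathrm{diag}(1,1,2)\,\mathbf m+(0,0,2\eta m_0)^{\mathrm T}.$$

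So $(m_0+2|\eta||\mathbf m|/N_0)'\le4\eta^2m_0/N_0$, and Gronwall's inequality applies.

(d) For $\kappa=2$, the last two terms of the generator are skew-adjoint. Consider a unit interval with pulse energy $\mathcal E_i$. Let $\bar f$ be the mean of $f$, and put $S=\int_0^1\|f-\bar f\|_2^2\,d\tau$. Then $\|f\|_2^2$ is nonincreasing and drops by at least $2N_0S$.

We have $\mathcal L_2^*1=2\eta s_3$, so $\bar f$ varies by at most $C\sqrt S$. The function $\mathcal L_2^*s_3$ has mean $-2\eta/3$ and norm at most $C(1+|q|)$, so

$$\partial_\tau\langle f,s_3\rangle=-\tfrac23\eta\bar f+O\big((1+|q|)\|f-\bar f\|_2\big).$$

Integrating against $\tau(1-\tau)$ gives $\eta^2\sup\bar f^2\le C(1+\mathcal E_i)S$. It follows that

$$\|f(1)\|_2^2\le S+\sup\bar f^2\le C(1+\mathcal E_i)S/\eta^2.$$

Thus $\mathcal P_2$ has $L^2$ norm at most $\exp(-c\eta^2/(1+\mathcal E_i))$ on this interval. Multiply over the unit intervals, and use $\sum_{i=1}^p(1+\mathcal E_i)^{-1}\ge p^2/(p+\mathcal E)$. Finally, (a) on the first unit of time bounds $\mathbb E|\Phi\mathbf e|^{-2}$ by $C$ times the norm of $\mathcal P_2$ on the rest. ∎

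## IV. Joint Statistics of the Eigenvalues

Let $0<h\le1/2$ and $G\ge1$. Constants do not depend on $h$ or $G$. Put

$$\mathcal U=\{|\xi|<W+1,\ h/2<\eta<W+1\}.$$

### A. Pieces and Guards

We will cut the pulse into pieces and attach weak auxiliary noise to their ends. The purpose of this noise is to keep the eigenfunctions small at the ends. It is used only in the proof.

Let $\chi$ be the continuous function that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and is linear in between. Take white noise of density $N_1=c_1h^2/G$ on an interval of length $G$, and let $\omega=\sup_{s,t}\|U(t,s)-\mathbf 1\|$ over that interval. A *guard* is such a noise segment, with its law reweighted by $\chi(\omega/(c_0h))$.

We take $c_0=1/(160(W+1))$. Doob's inequality gives $\mathbb E\omega^2\le CN_1G$, so we can fix $c_1$ such that the mean weight is at least $1/2$. Every guard has $\omega\le2c_0h$.

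Let $\lambda\in\mathcal U$. On a guard, (2) reads $\mathbf u'=(-j\lambda\sigma_3+\mathbf E)\mathbf u$ with $\|\mathbf E\|\le\eta/10$. The ratio $y=|u_2/u_1|$ obeys $y'\le-2\eta y+\|\mathbf E\|(1+y)^2$, which is negative at $y=1/2$. So a solution entering from the left as $\mathbf e_1$ keeps $y\le1/2$, and

$$(\log|\mathbf v|)'\ge3\eta/5-\eta/10\ge h/4.\tag{4}$$

The same holds in reversed time for a solution entering from the right as $\mathbf e_2$.

A *piece* $J=[t_-,t_+]$ consists of a segment of $\hat q$ of length at least $2$, called its *core*, with independent guards attached at none, one or both ends. Its length is $|J|$. Let $\boldsymbol\phi,\boldsymbol\psi$ solve (1) on $J$ with $\boldsymbol\phi(t_-)=\mathbf e_1$ and $\boldsymbol\psi(t_+)=\mathbf e_2$. The eigenvalues of $J$ are the zeros of

$$A_J(\lambda)=\det(\boldsymbol\phi,\boldsymbol\psi)=\Phi_{11}(t_+,t_-;\lambda).$$

### B. Moving One Eigenvalue at a Time

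For an eigenvalue $\lambda_k\in\mathcal U$, define

$$\mathbf v=\boldsymbol\phi/\max_t|\boldsymbol\phi|,\qquad D_k=2j\int_Jv_1v_2,\qquad\beta_k=\phi_2(t_+).$$

Up to an exponential factor, $\beta_k$ is the spectral amplitude. Note that $|D_k|\le|J|$. Integrating $\det(\partial_\lambda\boldsymbol\phi,\boldsymbol\phi)'=-2j\phi_1\phi_2$ gives

$$A_J'(\lambda_k)\beta_k=-D_k\max_t|\boldsymbol\phi|^2.\tag{5}$$

So $\lambda_k$ is simple exactly when $D_k\ne0$. In that case, let $\mathbf w$ be the unique solution at $\lambda_k$ with

$$\det(\mathbf v,\mathbf w)=1,\qquad\int_J(v_1w_2+v_2w_1)=0,$$

and put $\rho_k(t)=|\mathbf v(t)||\mathbf w(t)|$. Variation of constants in the basis $\mathbf v,\mathbf w$ gives the first-order response to a perturbation $f$ of the signal:

$$d\lambda_k[f]=\frac1{D_k}\int_J(fv_2^2+f^*v_1^2),\qquad d\log\beta_k[f]=\int_J(fv_2w_2+f^*v_1w_1).\tag{6}$$

For $z\in\mathbb C$, define the perturbation

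$$X_k^z=-2j\big(zv_1w_1+(zv_2w_2)^*\big).$$

It is real-linear in $z$ and satisfies $|X_k^z|\le2|z|\rho_k$.

**Lemma 2.** *Consider an $L^2$ signal $\hat q$ on a piece with two guards, each having $\omega\le2c_0h$. Let $\lambda_k,\lambda_l\in\mathcal U$ be simple, and let $|z|=1$. Then:*

*(a) $\Im\int_JX_k^zf^*=\Im(-2jz\,d\log\beta_k[f])$ for every $f$;*

*(b) $\Re(X_k^z\hat q^*)=\Re(2jz\,v_1w_2)'$;*

*(c) $\big|d\lambda_l[X_k^z]-z\,1_{k=l}\big|\le h^{-1}e^{-hG/2}\big(\rho_k(t_-)+\rho_k(t_+)\big)/|D_l|$.*

*Proof.* Part (a) follows from (6). Part (b) follows from $(v_1w_2)'=\hat qv_2w_2-\hat q^*v_1w_1$.

For (c), let $\mathbf x$ be the normalized eigenfunction of $\lambda_l$. By (6),

$$D_l\,d\lambda_l[X_k^z]=-2jz\int_J(v_1w_1x_2^2-v_2w_2x_1^2)-2jz^*\int_J(\tilde v_1\tilde w_1x_2^2-\tilde v_2\tilde w_2x_1^2).$$

From (1),

$$\big(\det(\mathbf v,\mathbf x)\det(\mathbf w,\mathbf x)\big)'=2j(\lambda_l-\lambda_k)(v_1w_1x_2^2-v_2w_2x_1^2).$$

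For $l\ne k$, the first integral vanishes, because $\mathbf v$ and $\mathbf x$ are parallel at both ends. For $l=k$, it equals $-\int v_1v_2=jD_k/2$, which contributes $zD_k$.

The vectors $\tilde{\mathbf v},\tilde{\mathbf w}$ solve (1) at $\lambda_k^*$, so the same identity turns the second integral into boundary terms. We have $|\lambda_l-\lambda_k^*|\ge h$, and (4) gives $|\mathbf x(t_\pm)|^2\le e^{-hG/2}$. This proves (c). ∎

### C. Moment Bounds

**Lemma 3.** *Fix the guards of a piece $J$, with $\omega\le2c_0h$. Almost surely all eigenvalues in $\mathcal U$ are simple, and:*

*(a) the number $K$ of eigenvalues in $\mathcal U$ satisfies $\mathbb EK^2\le C|J|^2$;*

*(b) for open $S\subset\mathcal U$, we have $\mathbb E\sum_{\lambda_k\in S}|D_k|^{-2}\le C|J|\,\mathrm{area}(S)$, and hence $\mathbb E\#\{\lambda_k\in S\}\le C|J|^3\mathrm{area}(S)$;*

*(c) $\mathbb E\sum_{\lambda_k\in\mathcal U}\rho_k(t)^2\le C|J|^5$ for every $t\in J$.*

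*Proof.* Let $m$ range over the points of the core at a positive integer distance from its left end. Put

$$d_m(\lambda)=\frac{|A_J(\lambda)|}{|\boldsymbol\phi(m)||\boldsymbol\psi(m)|}.$$

Condition on the noise outside $[m-1,m]$. Lemma 1(a) then gives $\Pr(d_m(\lambda)<r)\le Cr^2$.

(a) We have $|A_J(\lambda)|\le e^{|\lambda||J|}$ and $|A_J(0)|=d_m(0)$. Jensen's formula gives $K\le C(|J|+\log(1/d_m(0)))$.

(b) By (5), near an eigenvalue,

$$d_m(\lambda)=(g_{m,k}+o(1))|\lambda-\lambda_k|,\qquad g_{m,k}=|D_k|/|\mathbf v(m)|^2.$$

Let $F(\lambda)>0$ be continuous and determined by the noise outside $[m-1,m]$. Fatou's lemma, applied to $r^{-2}\int_SF\,1_{d_m<r}$ as $r\to0$, yields

$$\mathbb E\sum_{\lambda_k\in S}g_{m,k}^{-2}F(\lambda_k)\le C\int_S\mathbb EF.\tag{7}$$

A multiple zero would contribute $+\infty$, so almost surely there is none.

By (4), $|\mathbf v|$ attains its maximum in the core. Choose $m=m(k)$ within distance $1$ of it. Then (3) gives $g_{m,k}\le C|D_k|$. Sum (7) over $m$ with $F=1$.

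(c) Keep $m=m(k)$, and let $\mathbf w^0$ be the solution with $\mathbf w^0(m)=\tilde{\mathbf v}(m)/|\mathbf v(m)|^2$. Write $\mathbf w^0=\nu\mathbf v+\tilde{\mathbf v}/|\mathbf v|^2$. Differentiating $\nu=\mathbf v^{\mathrm H}\mathbf w^0/|\mathbf v|^2$ gives $\nu'=2\eta\,\mathbf v^{\mathrm H}\sigma_3\tilde{\mathbf v}/|\mathbf v|^4$. Therefore

$$|\mathbf v(t)||\mathbf w^0(t)|\le H_k(t):=1+2\eta\left|\int_t^m\frac{|\mathbf v(t)|^2}{|\mathbf v(s)|^2}\,ds\right|.$$

The difference $\mathbf w-\mathbf w^0$ is a multiple of $\mathbf v$, with coefficient at most $\int_JH_k/|D_k|$ in modulus. Hence

$$\rho_k(t)\le|D_k|^{-1}\Big(|J|H_k(t)+\int_JH_k\Big).\tag{8}$$

For $t<m$, express $H_k(t)$ through $\boldsymbol\phi$, and replace any argument in $[m-1,m]$ by $m-1$. By (3), this costs only a constant factor. For $t\ge m$, express it through $\boldsymbol\psi$.

In both cases $H_k(t)^2\le CF(\lambda_k)$ for a function $F$ admissible in (7). Lemma 1(b), (4) and Minkowski's inequality give $\mathbb EF\le C|J|^2$. Summing (7) over $m$,

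$$\mathbb E\sum_k|D_k|^{-2}H_k(t)^2\le C|J|^3.$$

Now apply (8). ∎

### D. A Bound on Joint Concentration

A *velocity field* assigns to each configuration $(\lambda_1,\dots,\lambda_K)$ in $\mathcal U$ numbers $\Psi_1,\dots,\Psi_K\in\mathbb C$, smoothly and equivariantly under permutations. We require that points outside some compact subset of $\mathcal U$ have zero velocity and can be deleted without changing the other velocities. We write $\mathrm{div}_k$ for the planar divergence in $\lambda_k$.

**Theorem 2.** *Let $J$ be a piece with two guards. Let $\Psi$ be a velocity field with $|\Psi_k|\le M_0$, whose real Jacobian matrix has Frobenius norm at most $M_1$. Then*

$$\Big|\mathbb E\sum_k\mathrm{div}_k\Psi_k\Big|\le C|J|^3\Big[\big(\|q\|_{L^1(J)}+G/h^2\big)M_0+h^{-1}e^{-hG/2}M_1\Big].$$

Without the exponentially small last term, this would say that the joint density of the eigenvalues has polynomially bounded variation.

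*Proof.* In this proof, $C'$ may depend on everything except $r$ and the mesh introduced in Step 2.

*Step 1: Nearly multiple eigenvalues are rare.* Put $\mu=\min_{\overline{\mathcal U}}(|A_J|+|A_J'|^2)$. We claim that, for small $r$,

$$\Pr(\mu\le2r^2)\le C'r^{7/2}.\tag{9}$$

Choose a unit interval in the core, condition on the noise outside it, and first suppose that $q=0$ on it. Over this interval, $(\Phi,\partial_\lambda\Phi)$ is a diffusion on the group $SL_2(\mathcal A)$, where $\mathcal A=\mathbb C[\iota]/(\iota^2)$. It stays in a fixed compact set.

We use Hörmander's theorem in the form of [18]. If the noise fields and their iterated brackets with the noise and drift fields span the tangent space, then the density at a positive time is locally bounded. The bound is locally uniform in smooth parameters.

Here the noise fields generate $su(2)$. Brackets with the drift $-j(\lambda+\iota)\sigma_3$ then generate $(\lambda+\iota)^p\,su(2)$ for every $p$. For nonreal $\lambda$, the real span of the powers of $\lambda+\iota$ is $\mathcal A$. So the bracket condition holds.

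We have $A_J=\mathbf y^{\mathrm T}\Phi\mathbf x$, where $\mathbf x,\mathbf y$ are fixed analytic vectors with lengths in $[1/C',C']$. The map $\Phi\mapsto\mathbf y^{\mathrm T}\Phi\mathbf x$ is a submersion on $SL_2(\mathbb C)$. By triangularity, so is $(\Phi,\partial_\lambda\Phi)\mapsto(A_J,A_J')$. Thus $(A_J(\lambda),A_J'(\lambda))$ has density at most $C'$, uniformly near $\overline{\mathcal U}$.

If $\mu\le2r^2$, then $|A_J|\le C'r^2$ and $|A_J'|\le C'r$ on a disc of radius $r$. At each fixed $\lambda$ these two inequalities have probability at most $C'r^6$. Fubini's theorem gives $\Pr(\mu\le2r^2)\le C'r^4$. For general $q$, the Cameron–Martin formula and Hölder's inequality give (9).

On the set $\mu\ge r^2$, (5) gives $|D_k|\ge r$, and (8) gives $\rho_k\le C'/r$. Jensen's formula gives $K\le C'\log(1/r)$ there.

*Step 2: Integration by parts.* Use the unweighted Gaussian law on the guards. Let $N(t)$ equal $N_0$ on the core and $N_1$ on the guards. Replace the noise by $\Pi n$, where $\Pi$ averages over the cells of a fine partition of each of these three intervals. Put

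$$\Theta=\chi\Big(\frac{\omega_-}{c_0h}\Big)\chi\Big(\frac{\omega_+}{c_0h}\Big)\Big(1-\chi\Big(\frac\mu{r^2}\Big)\Big),\qquad X=\sum_kX_k^{\Psi_k},$$

where $\omega_\pm$ belong to the two guards. The field $\Theta\,\Pi X$ is bounded and Lipschitz on a finite-dimensional Gaussian space. Hence

$$\mathbb E[\Theta\,\mathrm{div}\,\Pi X]=\mathbb E\Big[\Theta\int_J\frac{2\Re\big(X(\Pi n)^*\big)}{N(t)}\Big]-\mathbb E\,d\Theta[\Pi X].\tag{10}$$

By Lemma 2(a), for fixed $z$ the field $\Pi X_k^z$ is locally Hamiltonian, and therefore divergence-free. So only the derivatives of $\Psi$ contribute to $\mathrm{div}\,\Pi X$. By Lemma 2(c) and Cauchy–Schwarz, it differs from $\sum_k\mathrm{div}_k\Psi_k$ by at most

$$CM_1h^{-1}e^{-hG/2}\Big(\sum_k\big(\rho_k(t_-)+\rho_k(t_+)\big)^2\Big)^{1/2}\Big(\sum_l|D_l|^{-2}\Big)^{1/2},\tag{11}$$

plus an error bounded by $C'_r\max_{k,\,z\in\{1,j\}}\|\Pi X_k^z-X_k^z\|_\infty$. Here $C'_r$ may depend on $r$ but not on the mesh.

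On the right of (10), write $\Pi n=\hat q-q$ and use Lemma 2(b) on each of the three intervals. The integral is at most

$$CM_0\sum_k\Big(\int_J|q|\rho_k+N_1^{-1}\sum_t\rho_k(t)\Big),\tag{12}$$

where $t$ runs over their four endpoints.

The functions $\omega_\pm$ and $\mu$ are Lipschitz in the $L^1$ norm of the signal, with constants $1$ and $C'$. Hence

$$|d\Theta[\Pi X]|\le\frac{CM_0}h\sum_k\int_{\text{guards}}\rho_k+C'r^{-3}\log(1/r)\,1_{\mu\le2r^2}.\tag{13}$$

*Step 3: Limits.* Let the mesh tend to zero. By the Wong–Zakai theorem [19], the path $U$ converges uniformly in probability to the Stratonovich solution.

All the terms above are supported on $\{\mu\ge r^2,\ \omega_\pm\le2c_0h\}$. The sums may be restricted to the compact set in the definition of $\Psi$. With these restrictions, (11)–(13) are bounded upper semicontinuous functions of $U$, and $\Theta\sum_k\mathrm{div}_k\Psi_k$ is bounded and continuous. The resulting inequality therefore passes to the limit. The projection error disappears because each limiting $X_k^z$ is continuous in $t$.

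Now let $r\to0$. By (9), the last term of (13) has vanishing expectation. Lemma 3 and Cauchy–Schwarz give $\mathbb E\sum_k\rho_k(t)\le C|J|^3$. They also bound the expected product of the two square roots in (11) by $C|J|^3$. Finally, use $N_1^{-1}=CG/h^2$ and divide by the mean weight of the two guards, which is at least $1/4$. ∎

## V. Information in the Nonlinear Spectrum

We now prove Theorem 1. Choose $h$ and $\delta$ to be powers of two, within a factor of two of $(B^6/T)^{1/21}$ and $h^{10}B^{-3}$, respectively. For a large constant $C_1$, set

$$G=C_1B/h,\qquad L_0=C_1B/h^2,\qquad\ell=C_1B/h^3,\qquad\epsilon'=\epsilon^4.$$

For large $T$ we have $2\epsilon\le\delta\le h\le1/2$, and

$$\delta\ell^3\le Ch,\qquad\ell^3\le CT,\qquad\delta^{-2}+\ell+1/h\le ChT.\tag{14}$$

Divide $\mathcal D_h=\mathcal D\cap\{\eta>h\}$ into *coarse cells*, squares of side $\delta$.

For a piece $J$, add to each eigenvalue an independent *jitter* $\zeta_k$, with a smooth radial density of the form $\epsilon'^{-2}\varphi(\zeta/\epsilon')$ supported in $|\zeta|\le\epsilon'$. Let $\mathbf Z_J$ count the jittered points in the fine cells of $\mathcal D_h$, with zero entries for the other fine cells.

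### A. Cutting the Pulse

**Lemma 4.** *Fix $q$ with energy $\mathcal E$. There are at most $T/\ell$ independent pieces $J$, each with two guards and length at most $C\ell$, whose cores are disjoint and for which $\mathbf Z=\sum_J\mathbf Z_J$ satisfies*

$$\mathbb E\|\mathbf Y-\mathbf Z\|_1\le Ch(T+\mathcal E).$$

*Proof. Eigenvalues near the real axis.* For smooth compactly supported $f$, summing over all zeros of $A_J$ gives

$$\sum_kf(\lambda_k)=\frac1{2\pi}\int\nabla^2f\,\log|A_J|.\tag{15}$$

Take $J=[0,T]$. For $|\xi|\le W+1$ and $|\eta|\le2h$, Lemma 1(a)–(c) and Jensen's inequality give $|\mathbb E\log|A_J||\le C(1+h^2T)$. Choose $f\ge0$ supported there, equal to one on $\mathcal D\setminus\mathcal D_h$, with $\|\nabla^2f\|_1\le C/h$. The expected number of eigenvalues in $\mathcal D\setminus\mathcal D_h$ is then at most $C(hT+1/h)$.

*Choice of the cuts.* Divide $[0,T]$ into segments of length $\ell$ and one shorter remainder. If segment $i$ has energy $\mathcal E_i$, put $L_i=L_0(1+\mathcal E_i/\ell)$. Then $\sum_iL_i\le h(T+\mathcal E)$.

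Call a segment *light* if $2L_i\le\ell$, and *heavy* otherwise. The heavy segments have total length at most $2h(T+\mathcal E)$.

A light segment contains an interval of length $2L_i$ with energy at most $4L_i\mathcal E_i/\ell$. Call the two halves of this interval *overlaps*. On each overlap, the quantity $L^2/(L+\mathcal E)$ of Lemma 1(d) is at least $L_0/4$.

List the overlaps in order as $O_1,\dots,O_p$, and give each a new left guard and right guard. Let $\tilde O_i$ be $O_i$ with both of its guards. Let $J_i$ have core running from the start of $O_i$ to the end of $O_{i+1}$, with the left guard of $O_i$ and the right guard of $O_{i+1}$. The first piece $J_0$ starts at $0$ and the last piece $J_p$ ends at $T$, with no guards at those ends.

*Factorization.* We claim that, for $\lambda\in\mathcal U$,

$$\mathbb E\Big|\log|A_{[0,T]}|-\sum_{i=0}^p\log|A_{J_i}|+\sum_{i=1}^p\log|A_{\tilde O_i}|\Big|\le CTe^{-cC_1B}.\tag{16}$$

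Let $P_i$ be the signal from $0$ to the end of $O_i$, followed by the right guard of $O_i$. Put $P_{p+1}=[0,T]$, and note that $P_1=J_0$. The expression in (16) telescopes into the sum of the logarithms of the moduli of

$$\frac{A_{P_{i+1}}A_{\tilde O_i}}{A_{P_i}A_{J_i}}=\frac{(\mathbf y^{\mathrm T}\Gamma\mathbf x)(\mathbf y'^{\mathrm T}\Gamma\mathbf x')}{(\mathbf y'^{\mathrm T}\Gamma\mathbf x)(\mathbf y^{\mathrm T}\Gamma\mathbf x')}.$$

Here $\Gamma$ is the transfer matrix of $O_i$. The four vectors are independent of $\Gamma$ and may be normalized.

Let $\mathbf u,\mathbf u'$ be the normalized vectors $\Gamma\mathbf x,\Gamma\mathbf x'$, and put $d=|\det(\mathbf u,\mathbf u')|$. Since $d\le|\Gamma\mathbf x|^{-1}|\Gamma\mathbf x'|^{-1}$, Lemma 1(d) gives $\mathbb Ed\le Ce^{-cC_1B}$. Using $\log(1+x)\le\sqrt x$,

$$\big|\log|\mathbf y^{\mathrm T}\mathbf u|-\log|\mathbf y^{\mathrm T}\mathbf u'|\big|\le\Big(\frac{2d}{\min(|\mathbf y^{\mathrm T}\mathbf u|,|\mathbf y^{\mathrm T}\mathbf u'|)}\Big)^{1/2}.$$

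By Lemma 1(a), the reciprocal of the minimum has mean at most $C$. The same holds for $\mathbf y'$. Cauchy–Schwarz proves (16).

*From determinants to counts.* For each fine cell of $\mathcal D_h$, apply (15) with $f(\lambda)$ equal to the probability that $\lambda+\zeta$ lies in that cell. The norms $\|\nabla^2f\|_1$ sum to at most $C\epsilon'^{-2}$. For large $C_1$, (16) shows that the jitter-averaged count vector of $[0,T]$ equals the sum of those of the $J_i$, minus those of the $\tilde O_i$, up to expected $\ell^1$ error $C$.

Jittered, averaged and exact counts differ only through eigenvalues within $\epsilon'$ of a cell boundary. This set has area at most $C\epsilon^3\le CT^{-3}$. The pieces have total length at most $CT$, so by Lemma 3(b) the resulting expected error is at most $C$.

*Selection.* Retain those $J_i$ that join overlaps in two adjacent light segments. Their cores are disjoint, their guards are distinct, and their lengths are at most $C\ell$.

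Every other $J_i$ either joins the two overlaps of one segment, contains a heavy segment, or is an end piece. Since $G\le L_0$, these pieces and the $\tilde O_i$ have total length at most $C(h(T+\mathcal E)+\ell)$. Lemma 3(a) bounds their expected number of eigenvalues by a constant times this length. Now use (14). ∎

### B. Positions Within a Coarse Cell

Consider a retained piece $J$. List its jittered points in $\mathcal D_h$ by coarse cell, in random order within each cell. Let $\mathbf n$ be the vector of coarse counts, and let $K'$ be its total.

Each coarse cell contains $M=(\delta/\epsilon)^2$ fine cells. Let $F_k\in\{1,\dots,M\}$ specify the fine cell of the $k$th point. Define the entropy deficit

$$\Lambda_J=\mathbb EK'\log M-H(F_1,\dots,F_{K'}\mid\mathbf n).$$

**Lemma 5.** $\Lambda_J\le CBh\,(\|q\|_{L^1(J)}+\ell)$.

*Proof.* Let $p_k$ be the conditional law of $F_k$ given $\mathbf n$ and all the other indices. Let $u$ be the uniform law. The chain rule gives $\Lambda_J\le\mathbb E\sum_k\mathrm{KL}(p_k\|u)$. For $0\le x\le M$ we have $x\log x-x+1\le|x-1|\log M$. Hence

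$$\Lambda_J\le CB\,\mathbb E\sum_k\|p_k-u\|_1.\tag{17}$$

By Lemma 3(a), the event $K'>T$ contributes at most $C\ell^2/T\le C$ to this expectation.

By exchangeability, $p_k$ depends only on the coarse cell of the point and on the fine count vector $\mathbf Z^{(k)}$ of the other points. On that coarse cell, let $g(\cdot,\mathbf Z^{(k)})$ be the sign of $p_k-u$, minus its mean over the cell. Set $g=0$ outside $\mathcal D_h$, and also when $\|\mathbf Z^{(k)}\|_1+1>T$. Then

$$\mathbb E\Big[1_{K'\le T}\sum_k\|p_k-u\|_1\Big]=\mathbb E\sum_kg(\lambda_k+\zeta_k,\mathbf Z^{(k)}).\tag{18}$$

A function $g$ on $[0,\delta]^2$ with zero mean is the divergence of

$$V(x,y)=\Big(\int_0^x\big(g(x',y)-\bar g(y)\big)\,dx',\ \int_0^y\bar g(y')\,dy'\Big),$$

where $\bar g(y)$ is the mean of $g(\cdot,y)$. The normal component of $V$ vanishes on the boundary. Applying this in every coarse cell gives a field $V(\cdot,\mathbf Z^{(k)})$ supported in $\overline{\mathcal D_h}$, with $|V|\le C\delta$ and distributional divergence $g$.

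Define $\Psi_k=\mathbb E_\zeta V(\lambda_k+\zeta_k,\mathbf Z^{(k)})$, averaging over all the jitters. This is a velocity field with $M_0\le C\delta$, and (18) equals $\mathbb E\sum_k\mathrm{div}_k\Psi_k$.

The derivatives of $\Psi_k$ are, up to sign, correlations of $V$ with the logarithmic derivatives of the jitter densities. These logarithmic derivatives are orthogonal and have norm $C/\epsilon'$. At most $T$ of the values of $V$ are nonzero at once. Bessel's inequality therefore gives $M_1\le C\delta\sqrt T/\epsilon'$.

Apply Theorem 2, noting that $G/h^2=\ell$ and $e^{-hG/2}=e^{-C_1B/2}$. For large $C_1$, (18) is at most

$$C\delta\ell^3\big(\|q\|_{L^1(J)}+\ell\big)+C.$$

The lemma follows from (14), (17) and $h\ell\ge1$. ∎

### C. Information in the Eigenvalues

Now let $q$ be random, and construct $\mathbf Z$ for each value of $q$. Let $\bar{\mathbf Z}$ be its vector of coarse counts. Then

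$$I(q;\mathbf Y)\le H(\mathbf Y-\mathbf Z)+H(\bar{\mathbf Z})+I(q;\mathbf Z\mid\bar{\mathbf Z}).$$

The vector $\mathbf Y-\mathbf Z$ has $2W^2\epsilon^{-2}$ integer entries. It can be described by $\|\mathbf Y-\mathbf Z\|_1$ signed cell addresses. Lemma 4 thus bounds its entropy by $CBh(1+P)T$.

The vector $\bar{\mathbf Z}$ has at most $C\delta^{-2}$ entries, each of mean at most $CT$. Its entropy is at most $C\delta^{-2}\log T\le CBhT$.

For the last term, use the reference law that places the points independently and uniformly within their coarse cells. Given $\bar{\mathbf Z}$, this law does not depend on $q$. So the term is at most the expected divergence from that law.

Revealing the coarse counts and the ordered indices of each piece can only increase this divergence. The pieces are independent given $q$, so the result is $\mathbb E\sum_J\Lambda_J$. Lemma 5 and $\|q\|_1\le T+\|q\|_2^2$ bound it by $CBh(1+P)T$. Altogether,

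$$I(q;\mathbf Y)\le CBh(1+P)T\le C(1+P)T^{20/21}B^{9/7}.\tag{19}$$

### D. Information in the Continuous Spectrum

Given $\hat q$, the vector $\mathbf Y_{\mathrm c}$ is independent of $(q,\mathbf Y)$. Hence

$$I(q;\mathbf Y,\mathbf Y_{\mathrm c})\le I(q;\mathbf Y)+I(\hat q;\mathbf Y_{\mathrm c}).$$

After removing known phases, $\mathbf Y_{\mathrm c}$ consists of noisy samples of the unit vector $\Phi(T,0;\xi)\mathbf e_1$. By Lemma 1(c), its analytic continuation is bounded in mean square by $C$ for $|\xi|\le W+1$ and $|\eta|\le T^{-1/2}$.

Cauchy's estimate on a Bernstein ellipse bounds its $i$th Chebyshev coefficient on $[-W,W]$ by $Ce^{-ci/\sqrt T}$ in root mean square. Truncating at degree $CB\sqrt T$ leaves a root-mean-square error of at most $\epsilon^2$ at each frequency.

Let $\Sigma$ be the second-moment matrix of the samples before the measurement errors are added. Its trace is at most $2^B$. Its trace on the orthogonal complement of a fixed subspace of dimension $CB\sqrt T$ is at most $\epsilon^3$. The Gaussian entropy bound and Hadamard's inequality give

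$$I(\hat q;\mathbf Y_{\mathrm c})\le\log\det(\mathbf 1+\Sigma/\epsilon^2)\le CB^2\sqrt T.$$

For $B\le T^{1/27}$, this is dominated by the bound in (19). The proof of Theorem 1 is complete. ∎

## VI. Conclusion

At a fixed level of white noise, the eigenvalues in a bounded region and the continuous spectrum in a bounded band carry $o(T)$ nats when read with $o(T^{1/27})$ bits of precision. The covariance formulas of [4] can guide the choice of robust short pulses, but no such choice gives this receiver a positive rate as $T$ grows. To keep a positive rate, a receiver with these limits on region and precision must use short windows or observe something more, such as the spectral amplitudes.

The result is asymptotic. We have not optimized the exponent $20/21$, and the bound gives no numerical limit at the pulse lengths of current experiments. We have not determined the true growth order of the mutual information. Unquantized eigenvalues, regions that grow with $T$, and band-limited noise also remain open.
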